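# A Short Proof of the Coverage-Imprecision Tradeoff for Query Obfuscation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A block obfuscator hides a user query in a block of $N$ queries. Houssiau, Liénart, Hendrickx and de Montjoye proved that it cannot fully protect both the topic of the query (*coverage*) and the query itself once its topic is known (*imprecision*). If the obfuscator is perfectly indistinguishable and the imprecision radius is at most the coverage radius, the best success probabilities of the two attacks satisfy $\alpha_{cov}\cdot\alpha_{imp}\ge 1/N$. We give a simpler proof, which uses no lemma, no posterior distribution and no optimal adversary. One random variable $L$ governs two explicit attacks, and the theorem reduces to $\mathbb E[L]\,\mathbb E[1/L]\ge1$. The proof keeps the condition on the radii but does not need perfect indistinguishability. Under the same condition and for $N\ge2$, a weighted version gives $\alpha_{cov}\cdot\alpha_{imp}\ge\alpha_{ind}^2+(1-\alpha_{ind})^2/(N-1)$, where $\alpha_{ind}$ is the best probability of identifying the query from the block alone. An infinite family of examples attains this bound and refutes the conjecture, made by the same authors, that $\alpha_{cov}\cdot\alpha_{imp}\ge\alpha_{ind}$.**

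***Index Terms*—Privacy, query obfuscation, side information.**

## I. Introduction

Search queries reveal a great deal about the people who send them. Tools such as TrackMeNot [2] try to limit this exposure by adding artificial queries to the genuine ones. Many of these tools have been attacked successfully [3], [4], which raises the question of what an obfuscator can achieve at all.

Houssiau et al. [1] studied this question through three games. The adversary must find the user query in a block (*indistinguishability*), find its topic (*coverage*), or find the query with the help of a hint about its topic (*imprecision*). Their main result [1, Thm. 2] concerns a perfectly indistinguishable obfuscator of block size $N$, with a hint that is at least as specific as the protected topics. It states that the success probabilities in the last two games multiply to at least $1/N$.

Their proof first determines the conditional distribution of the user query given the block. It then analyzes an attack on the most crowded topic of the block, and compares this topic with the hinted one. We show that none of these steps is needed.

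### A. Our Contributions

First, we prove the tradeoff in a few lines (Theorem 1). The coverage attack forges a hint for a random entry of the block, and the imprecision attack asks which entry would have produced the real hint. With the user query held fixed, the two success probabilities are expressed by one likelihood ratio and its reciprocal. The only hypothesis is the ordering $R_{imp}\le R_{cov}$ of the two topic radii, which [1] also assumes.

Second, under the same ordering and for $N\ge 2$, we reweight the two attacks to obtain a bound that depends on the level of indistinguishability (Theorem 2). We give examples that attain both bounds (Proposition 1), and deduce that the conjecture of [1, Sec. VII-F] is false (Corollary 1). The proof of Theorem 1 does not depend on this second part.

## II. Obfuscator and Adversary Model

### A. Formal Model

We work in the single-query model of [1]. The query space $\mathcal Q$ is countable and carries a distance $d_S$. A *topic* is a ball $B[x,R]=\{q\in\mathcal Q:d_S(q,x)\le R\}$.

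The user query $X$ has distribution $T_X$. A *block obfuscator* maps it to a random block $Z=(Z_1,\dots,Z_N)$ of distinct queries, one of which is $X$. We write $I$ for its position, so that $Z_I=X$.

### B. Hints

Fix two radii $R_{cov},R_{imp}\ge0$. In the imprecision game the adversary also receives a *hint* $Q\in B[X,R_{imp}]$. Given $X$ and $Z$, the hint equals $q$ with probability $h(q|X)$, where

$$h(q|x)>0\ \Longrightarrow\ d_S(q,x)\le R_{imp}. \tag{1}$$

In [1], $h(\cdot|x)$ is uniform on $B[x,R_{imp}]$. We allow any family of distributions $h(\cdot|x)$ that satisfies (1).

### C. Privacy Games

An adversary $\mathcal M$ is a randomized function of its input, with its own independent coins. The three privacy levels are

$$
\begin{aligned}
\alpha_{ind}&=\sup_{\mathcal M}\ \mathbb P[\mathcal M(Z)=I],\\
\alpha_{cov}&=\sup_{\mathcal M}\ \mathbb P[d_S(\mathcal M(Z),X)\le R_{cov}],\\
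\alpha_{imp}&=\sup_{\mathcal M}\ \mathbb P[\mathcal M(Z,Q)=I].
\end{aligned}
$$

The adversary returns a query in the second game and an index in the other two. *Perfect indistinguishability* means that $\alpha_{ind}=1/N$.

## III. Coverage-Imprecision Tradeoff

For intuition, suppose that topics are disjoint and that $n$ entries of the block lie in the user's topic. Naming the topic of a random entry is correct with probability $n/N$. Picking a random entry of the user's topic is correct with probability $1/n$. The product is $1/N$, however likely each entry is to be genuine. To handle overlapping topics, we replace $n$ by a likelihood ratio.

**Theorem 1 (Coverage-Imprecision Tradeoff):** *If $R_{imp}\le R_{cov}$, then every block obfuscator of block size $N$ satisfies*

$$\alpha_{cov}\cdot\alpha_{imp}\ge\frac1N .$$

*Proof:* Let $s_z(q)=\sum_{j=1}^N h(q|z_j)$, and define two adversaries.

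- $\mathcal M_C(z)$ picks a uniform index $j$ and returns a sample from $h(\cdot|z_j)$. It thus returns $q$ with probability $s_z(q)/N$.
- $\mathcal M_I(z,q)$ returns $j$ with probability $h(q|z_j)/s_z(q)$, or any index if $s_z(q)=0$.

Since $X$ is an entry of $Z$, almost surely $s_Z(Q)\ge h(Q|X)>0$. Put

$$L=\frac{s_Z(Q)}{h(Q|X)} .$$

Given $(X,Z,Q)$, the adversary $\mathcal M_I$ wins with probability $1/L$. Hence $\alpha_{imp}\ge\mathbb E[1/L]$.

By (1) and $R_{imp}\le R_{cov}$, the adversary $\mathcal M_C$ wins whenever its output $q$ has $h(q|X)>0$. Given $(X,Z)$, this happens with probability

$$\frac1N\sum_{q:\,h(q|X)>0}s_Z(q)=\frac1N\,\mathbb E[L\mid X,Z].$$

Hence $N\alpha_{cov}\ge\mathbb E[L]$. By the Cauchy–Schwarz inequality,

$$N\alpha_{cov}\cdot\alpha_{imp}\ge\mathbb E[L]\,\mathbb E[1/L]\ge1. \qquad\square$$

*Assumptions:* Theorem 2 of [1] is the special case of Theorem 1 in which $\alpha_{ind}=1/N$ and the hint is uniform. The adversaries above use only $h$. In particular, they need to know neither the user distribution nor the obfuscator.

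## IV. Imperfect Indistinguishability

### A. A Weighted Tradeoff

If some entry of the block is more likely than the others to be genuine, both attacks can favor it.

**Theorem 2:** *If $R_{imp}\le R_{cov}$ and $N\ge2$, then every block obfuscator of block size $N$ satisfies*

$$\alpha_{cov}\cdot\alpha_{imp}\ge\alpha_{ind}^2+\frac{(1-\alpha_{ind})^2}{N-1}.$$

*Proof:* Write $a=\alpha_{ind}$, $b=(1-a)/(N-1)$ and $D=a^2+(N-1)b^2>0$. We must show that $\alpha_{cov}\cdot\alpha_{imp}\ge D$.

Let $g(z)$ be an index $i$ that maximizes $\mathbb P[Z=z,I=i]$. As in [1, Prop. 2], every adversary satisfies

$$\mathbb P[\mathcal M(Z)=I]=\sum_{z,i}\mathbb P[Z=z,I=i]\,\mathbb P[\mathcal M(z)=i]\le\mathbb P[g(Z)=I],$$

so $\mathbb P[g(Z)=I]=a$.

Set $w_j(z)=a^2/D$ if $j=g(z)$, and $w_j(z)=b^2/D$ otherwise. These $N$ weights sum to one. The weight $W=w_I(Z)$ of the user query equals $a^2/D$ with probability $a$, and $b^2/D$ with probability $1-a$. Hence $W>0$ almost surely, and

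$$\mathbb E\big[\sqrt W\big]=\frac{a^2+(1-a)b}{\sqrt D}=\sqrt D .$$

Let $t_z(q)=\sum_jw_j(z)h(q|z_j)$. The coverage adversary now returns $q$ with probability $t_z(q)$. The imprecision adversary returns $j$ with probability $w_j(z)h(q|z_j)/t_z(q)$, or any index if $t_z(q)=0$.

Put $\Lambda=t_Z(Q)/h(Q|X)$, so that $\Lambda\ge W>0$ almost surely. As in the proof of Theorem 1,

$$\alpha_{cov}\ge\mathbb E\sum_{q:\,h(q|X)>0}t_Z(q)=\mathbb E[\Lambda],\qquad\alpha_{imp}\ge\mathbb E[W/\Lambda].$$

By the Cauchy–Schwarz inequality, $\alpha_{cov}\cdot\alpha_{imp}\ge\big(\mathbb E[\sqrt W]\big)^2=D$. $\square$

The bound of Theorem 2 can be rewritten as

$$\frac1N+\frac{N}{N-1}\Big(\alpha_{ind}-\frac1N\Big)^2 .$$

Perfect indistinguishability is therefore necessary for *equality* in Theorem 1, although the inequality holds without it.

### B. Illustration

Both bounds are attained in small query spaces made of disjoint topics.

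**Proposition 1:** *For all integers $k,m\ge1$, each of the following is realized by some query space, user distribution and block obfuscator, with uniform hints and $R_{imp}=R_{cov}$.*

1. *$N=km$, $\alpha_{ind}=1/N$, $\alpha_{cov}=1/m$ and $\alpha_{imp}=1/k$. Equality then holds in Theorem 1.*
2. *$N=km+1$, $\alpha_{ind}=\alpha_{cov}=\frac1{m+1}$ and $\alpha_{imp}=\frac{k+m}{k(m+1)}$. Equality then holds in Theorem 2.*

*Proof:* Let $\mathcal Q$ consist of $N$ queries, partitioned into clusters. Distinct queries are at distance $1$ if they share a cluster, and at distance $2$ otherwise. This is a metric, and for $R_{imp}=R_{cov}=1$ the topics are exactly the clusters.

Let the obfuscator send all of $\mathcal Q$ in a uniformly random order. Then $Z$ is independent of $X$, and the hint reveals the cluster of $X$ and nothing more. With $C$ ranging over the clusters,

$$\alpha_{ind}=\max_xT_X(x),\qquad\alpha_{cov}=\max_CT_X(C),\qquad\alpha_{imp}=\sum_C\max_{x\in C}T_X(x).$$

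For 1), take $m$ clusters of size $k$ and a uniform $T_X$.

For 2), take $m$ clusters of size $k$ and one cluster of size $1$. Give each cluster probability $1/(m+1)$, divided equally among its queries. The formulas above give the stated values, and both sides of Theorem 2 equal $(1+m/k)/(m+1)^2$. $\square$

Houssiau et al. conjectured that, without perfect indistinguishability, the tradeoff takes the form $\alpha_{cov}\cdot\alpha_{imp}\ge\alpha_{ind}$ [1, Sec. VII-F].

**Corollary 1:** *This conjecture fails for $N=3$, with uniform hints and $R_{imp}=R_{cov}$. Moreover, there are no constants $c>0$ and $\theta<2$ such that $\alpha_{cov}\cdot\alpha_{imp}\ge c\,\alpha_{ind}^{\theta}$ holds for all such instances of all block sizes.*

*Proof:* In Proposition 1, part 2), the choice $k=2$, $m=1$ gives $\alpha_{ind}=1/2$ and $\alpha_{cov}\cdot\alpha_{imp}=3/8$. The choice $k=m$ gives $\alpha_{cov}\cdot\alpha_{imp}=2\alpha_{ind}^2$, with $\alpha_{ind}=1/(m+1)\to0$ as $m\to\infty$. $\square$

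## V. Discussion

### A. Comparison With the Original Proof

The closest earlier work is the proof in [1], which is the only one we know of. We compare with the outline in [1, Sec. V], whose details are deferred there to an appendix. Two ideas in our proof come from it: exhibiting one attack for each game, and finishing with the convexity inequality $\mathbb E[L]\,\mathbb E[1/L]\ge1$. When hints are uniform and all balls of radius $R_{imp}$ have the same size, $L$ is the number of entries of the block in the hinted topic, and $\mathcal M_I$ is the adversary of [1].

The difference lies in the coverage attack. The original proof fixes the block and averages over the unknown user query, so it needs the conditional distribution of that query. We fix the user query and average over the coins of the adversary. Table I lists the steps that this removes.

**TABLE I. Steps in the two proofs of the tradeoff**

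| Step | Proof in [1] | Proof of Theorem 1 |
|---|---|---|
| Show that $I$ is uniform given $Z$ | Proposition 6 | Not needed |
| Compute the probability of a topic given $Z$ | Lemma 1 | Not needed |
| Coverage attack | Maximize the query count over all topics | Sample one hint |
| Imprecision attack | Sample an entry uniformly in the hinted topic | Sample an entry by likelihood |
| Relate the two attacks | Compare the hinted count with the maximal count | Both are expressed by $L$ |
| Convexity inequality | Once | Once |

### B. Related Techniques

Both attacks have classical counterparts, although we invoke no result about them. If the block is viewed as a codebook and $h$ as a channel, $\mathcal M_I$ is the stochastic likelihood decoder, which Yassaee, Aref and Gohari [5] analyze using Jensen's inequality. It is also the classical case of the "pretty good measurement" [6].

The adversary $\mathcal M_C$ samples from the output distribution of that channel, as in random coding for lossy compression [7], [8]. Writing a sum over hints as the expectation of a ratio is the inverse-probability weighting of Horvitz and Thompson [9]. Our contribution is to pair the two attacks, so that the same ratio appears in both and the distribution of the user query drops out.

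### C. Future Work

Proposition 1 shows that Theorem 2 is tight for a discrete family of pairs $(N,\alpha_{ind})$. We have not determined all achievable triples $(\alpha_{ind},\alpha_{cov},\alpha_{imp})$, nor the best tradeoff for a prescribed query space and user distribution. Our results also concern a single query. Sequences of correlated queries, recently studied for a different kind of obfuscator in [10], are not treated here.

## VI. Conclusion

When $R_{imp}\le R_{cov}$, the coverage-imprecision tradeoff follows from two sampling attacks and one application of the Cauchy–Schwarz inequality, and it holds for every block obfuscator. Weighting the same attacks shows that the general lower bound is quadratic in $\alpha_{ind}$, and explicit examples rule out the conjectured linear bound.
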